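# Sparse recovery with short partial circulant Legendre matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arian and Yılmaz proposed the first $m$ rows of the $p\times p$ circulant matrix of Legendre symbols as a deterministic compressed sensing matrix. Their analysis requires $m$ to exceed $\sqrt p$. For much smaller $m$, it is not even known that the columns are distinct. We show that this restriction disappears for typical signals. For every large prime $p$, every $m$, and every prescribed sign pattern, $\ell_1$ minimization recovers $k$-sparse signals on all but a fraction $O(k\log^4p/m)$ of the supports. The main step is a bound for short character sums: for $m\ge p^\varepsilon$, at most $p^{1+\varepsilon}/m$ pairs of columns fail to have a polynomially small inner product. The same bound shows that $m$ consecutive Legendre symbols determine their starting point, apart from a fraction $O(\log^4p/m)$ of starting points. This is an almost-all version of a conjecture of Boneh and Lipton, with a larger power of the logarithm. We also obtain an error bound for $\Sigma\Delta$ quantization.

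*Index Terms:* compressed sensing, partial circulant matrices, Legendre symbol, short character sums, random supports.

## I. Introduction

Let $p$ be an odd prime, and let $\Phi$ be the normalized $m\times p$ matrix whose rows are $m$ consecutive shifts of the Legendre sequence. Arian and Yılmaz [1] studied this matrix for $m=\lceil p^\alpha\rceil$ with $1/2<\alpha<1$. Their argument bounds its coherence by
$$\mu\le \frac{C\sqrt p\,\log p}{m}.\tag{1}$$
The bound is empty for $m\le\sqrt p$, so it asks for more than $\sqrt p$ measurements even for a signal with one nonzero entry. A partial circulant matrix with a random generator needs only $k$ times a power of $\log p$ rows to recover $k$-sparse signals [19]. In this paper we ask whether the Legendre matrix really needs $\sqrt p$ rows.

The experiments in [1] use signals with random supports, and there are general theorems for such signals, due to Tropp [24] and to Candès and Plan [10]; see also [4]. When combined with (1), they give recovery of most signals with $k\le cm/\log p$, provided that $m\ge C\sqrt p\log^2p$. They assume small coherence, so they cannot be applied to shorter matrices. Recent progress on explicit restricted isometries, such as that of Kümmerle and Mixon [20], concerns other matrices. We know of no earlier recovery guarantee for $\Phi$, with all $p$ of its columns, when $\alpha<1/2$.

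We prove the following results, which hold for every sufficiently large prime.

- Basis pursuit is exact and stable on all but a fraction $O(k\log^4p/m)$ of the supports of size $k$, for any sign pattern fixed in advance (Theorem 2). Since $m\ge k$ is necessary, this is optimal up to the logarithmic factor.
- If $m\ge p^\varepsilon$, approximate recovery holds up to $k=cm/\log p$ (Theorem 3).
- As soon as $m/\log^4p\to\infty$, almost every string of $m$ consecutive Legendre symbols occurs only once in a period (Corollary 1).

All three follow from a bound on the number of strongly correlated pairs of columns (Theorem 1). We do not prove that there are no such pairs, and recovery of *every* sparse signal for $\alpha<1/2$ remains open. Our constants are not optimized.

Throughout, $L=\log p$, and $c,C$ denote positive absolute constants that may change from line to line. We always assume that $p$ exceeds a suitable absolute constant.

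## II. Short strings of the Legendre sequence

Let $\chi$ be the Legendre symbol modulo $p$. Recovering a $1$-sparse signal requires, at the least, identifying $a$ from the string $\chi(a+1),\dots,\chi(a+m)$. Damgård [13] proposed these strings as pseudorandom bits. Boneh and Lipton [6] conjectured that a length of order $\log^2p$ always identifies $a$. Attacks on the Legendre pseudorandom function are analyzed under heuristic assumptions of a similar kind [5, 18].

Unconditionally, one has to estimate $\sum_{i\le m}\chi((a+i)(b+i))$. For arbitrary $a\neq b$, the estimates known to us stop at length about $\sqrt p$. Cochrane [12] recently passed the square-root barrier for sums of $\chi$ over two arbitrary sets. That theorem requires both sets to have at least $Cp^{2/5}$ elements, so it does not separate two columns.

Our proof draws on several earlier ideas. The moment calculation goes back to Davenport and Erdős [14]. Cutting an interval into short progressions is the method of Burgess [8], and the same device drives the attacks in [5, 18]. The closest arithmetic work is that of Shkredov and Shparlinski [23], who apply Burgess shifts with prime steps to pairs drawn from a given set. Proposition 2 below has one-variable relatives in work on unions of intervals [7, 11, 22]. Here we need an estimate for an *arbitrary set of pairs*, with only a logarithmic loss.

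## III. Partial circulant Legendre matrices

Put $\lambda(t)=\chi(t)$ for $t\ne0$, and $\lambda(0)=1$.

**Definition 1** (following [1]). For $1\le m\le p$, the matrix $\Phi=\Phi^{(m)}$ has entries
$$\Phi_{i,a}=m^{-1/2}\lambda(a-i),\qquad 1\le i\le m,\quad a\in\mathbb F_p .$$
Its columns $\Phi_a$ are unit vectors. We write $G_{ab}=G^{(m)}_{ab}=\langle\Phi_a,\Phi_b\rangle$ and
$$N(\eta)=\#\{(a,b):a\ne b,\ |G_{ab}|\ge\eta\}.$$

By the evaluation of Gauss sums, the full circulant matrix $(\lambda(a-i))$ has norm at most $1+\sqrt p$. Hence
$$\|\Phi\|^2\le 4p/m.\tag{2}$$

Call a tuple *paired* if each value occurs in it an even number of times. Weil's theorem [17, Theorem 11.23] gives $|\sum_a\chi(f(a))|\le(n-1)\sqrt p$ when $f$ is a product of $n\geq 1$ distinct monic linear factors. Since $\lambda^2=1$ and $\lambda$ differs from $\chi$ at one point, every tuple $(t_1,\dots,t_n)\in\mathbb F_p^n$ that is not paired satisfies
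$$\Big|\sum_{a\in\mathbb F_p}\prod_{j=1}^n\lambda(a-t_j)\Big|\le 2n\sqrt p.\tag{3}$$

**Proposition 1.** *For every integer $r\ge1$, every unit vector $w\in\mathbb R^m$, and every $d\in\mathbb F_p\setminus\{0\}$,*
$$\frac1p\sum_a\langle\Phi_a,w\rangle^{2r}\le\Big(\frac rm\Big)^r+\frac{4r}{\sqrt p},\tag{4}$$
$$\frac1{p^2}\sum_{a,b}G_{ab}^{2r}\le\Big(\frac rm\Big)^r+\frac{16r^2}{p},\tag{5}$$
$$\frac1p\sum_aG_{a,a+d}^{2r}\le\Big(\frac rm\Big)^r+\frac{8r}{\sqrt p}.\tag{6}$$

*Proof.* Expand each power as a sum over $(i_1,\dots,i_{2r})\in\{1,\dots,m\}^{2r}$. There are $(2r-1)!!\le r^r$ pairings of $2r$ positions. So in each case the paired tuples contribute at most $(r/m)^r$.

In (4), the other tuples contribute at most $m^{-r}\|w\|_1^{2r}\cdot4r/\sqrt p\le4r/\sqrt p$, by (3). In (5), the sum over $a,b$ is the square of a sum of the form (3) with $n=2r$.

For (6), let $O$ be the set of values with odd multiplicity in a tuple that is not paired. This set is nonempty and has even size, so it is not all of $\mathbb F_p$. Thus $O\ne O-d$. The tuple formed by all the $i_j$ and $i_j-d$ is therefore not paired, and (3) applies with $n=4r$. ∎

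## IV. Few pairs of columns are correlated

**Theorem 1.** *Let $s\ge2$ be an even integer, let $0<\eta\le1$, and put $\rho=\eta/(2-\eta)$. Suppose that*
$$\eta m\ge64\,s\,p^{1/s}\qquad\text{and}\qquad\rho^s\ge20s/\sqrt p .$$
*Then*
$$N(\eta)\le \frac{Cs^3}{\eta\rho^{2s}}\cdot\frac{p^{1+1/s}\log p}{m}.$$

The essential feature is the factor $1/m$. The moment bound (5) alone never gives $N(\eta)<p$, so it allows every column to coincide with another one.

**Remark 1.** That possibility occurs over $\mathbb F_{p^2}$. Take the quadratic character of that field and the same rows $1,\dots,m$. The moment bounds still hold, with $p^2$ in place of $p$, but the columns $a$ and $a^p$ are equal. Thus the proof has to use a property of prime fields. It enters through the factorization of integers in the following proposition.

Let $\Omega=\{(a,b)\in\mathbb F_p^2:a\ne b\}$. Given integers $16\le U\le M<p$, let $\mathcal P$ be the set of primes in $(U/2,U]$. For $W:\Omega\to\mathbb R$, define
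$$(\mathcal AW)(a,b)=\frac1{M|\mathcal P|}\sum_{u\in\mathcal P}\sum_{i=1}^MW\Big(\frac{a-i}u,\frac{b-i}u\Big),$$
where division takes place in $\mathbb F_p$. Norms on $\Omega$ use counting measure.

**Proposition 2.** *If $\sum_aW(a,a+d)=0$ for every $d\ne0$, then*
$$\|\mathcal AW\|_2^2\le \frac{CL}U\,\|W\|_2^2 .$$

*Proof.* Write $e_p(t)=e^{2\pi \mathrm i t/p}$, and put
$$\widehat W(d,\xi)=\frac1{\sqrt p}\sum_aW(a,a+d)e_p(-a\xi),\qquad \nu(\xi)=\frac1M\sum_{i=1}^Me_p(-i\xi).$$
The substitution $a=ut+i$ gives
$$\widehat{\mathcal AW}(d,\xi)=\frac{\nu(\xi)}{|\mathcal P|}\sum_{u\in\mathcal P}\widehat W(d/u,u\xi).$$
By hypothesis, $\widehat W(d,0)=0$. Parseval's identity, the Cauchy–Schwarz inequality in $u$, and a change of variables now give
$$\|\mathcal AW\|_2^2\le\sum_{d\ne0}\sum_{\zeta\ne0}|\widehat W(d,\zeta)|^2\cdot\frac1{|\mathcal P|}\sum_{u\in\mathcal P}|\nu(\zeta/u)|^2.\tag{7}$$

Fix $\zeta\ne0$. Represent $\zeta/u$ by an integer $\xi_u$ with $0<|\xi_u|<p/2$, and consider the integer $n_u=u\xi_u$. It satisfies $n_u\equiv\zeta\pmod p$ and $0<|n_u|<p^2$. Summing a geometric series and using $u\le M$, we obtain
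$$|\nu(\zeta/u)|\le\min\Big(1,\frac p{2M|\xi_u|}\Big)\le\min\Big(1,\frac p{2|n_u|}\Big).$$

A nonzero integer of absolute value below $p^2$ has at most $2L/\log(U/2)$ divisors in $\mathcal P$. It therefore equals $n_u$ for at most that many $u$. It follows that
$$\sum_{u\in\mathcal P}|\nu(\zeta/u)|^2\le\frac{2L}{\log(U/2)}\sum_{n\equiv\zeta\ (\mathrm{mod}\ p)}\min\Big(1,\frac{p^2}{4n^2}\Big)\le\frac{6L}{\log(U/2)}.$$
Chebyshev's estimate gives $|\mathcal P|\ge cU/\log U$. Substituting into (7) completes the proof. ∎

*Proof of Theorem 1.* Set
$$V=\lceil sp^{1/s}\rceil,\qquad U=\Big\lfloor\frac{\eta m}{2V}\Big\rfloor,\qquad M=m-UV .$$
The first hypothesis gives $U\ge16$ and $U\ge\eta m/(4V)$. Also $U\le m/2\le M<p$.

We compare $\Phi$ with the shorter matrix $\Phi^{(V)}$. On $\Omega$, put $\Gamma(a,b)=G^{(V)}_{ab}$ and $W=\Gamma^s$. Write $W=W_0+W_1$, where
$$W_1(a,a+d)=\frac1p\sum_tW(t,t+d).$$
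This decomposition is orthogonal, and $W_0$ satisfies the hypothesis of Proposition 2. Applying (5) with $r=s$ and (6) with $r=s/2$ to $\Phi^{(V)}$, we get
$$\|W_0\|_2^2\le\|W\|_2^2\le17s^2p,\qquad 0\le W_1\le\frac{5s}{\sqrt p}\le\frac{\rho^s}4.\tag{8}$$

Now suppose that $a\ne b$ and $|G_{ab}|\ge\eta$, and let $\sigma$ be the sign of $G_{ab}$. Fix $u\in\mathcal P$ and $1\le j\le V$. As $i$ runs from $1$ to $M$, the number $i+uj$ runs through all but $UV$ elements of $\{1,\dots,m\}$. Hence
$$\sigma\sum_{i=1}^M\lambda(a-i-uj)\lambda(b-i-uj)\ge\eta m-UV .$$
By multiplicativity, the summand equals
$$\lambda\Big(\frac{a-i}u-j\Big)\lambda\Big(\frac{b-i}u-j\Big),$$
except possibly for the two values of $i$ at which an argument vanishes. Averaging over $u$ and $j$ gives
$$\sigma\,(\mathcal A\Gamma)(a,b)\ge\frac{\eta m-UV-4}{m-UV}\ge\rho-\frac8m\ge\rho\Big(1-\frac1{4s}\Big).$$
Here we used $UV\le\eta m/2$, $\eta m\ge64s$, and $\rho\ge\eta/2$.

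Jensen's inequality yields $(\mathcal AW)(a,b)\ge3\rho^s/4$. By (8), we then have $(\mathcal AW_0)(a,b)\ge\rho^s/2$. This holds for every pair counted by $N(\eta)$, so Proposition 2 gives
$$N(\eta)\le4\rho^{-2s}\|\mathcal AW_0\|_2^2\le \frac{C\rho^{-2s}s^2pL}{U}.$$
Finally, $U\ge\eta m/(8sp^{1/s})$. ∎

**Corollary 1.** *If $L^2\le m\le p$, then*
$$N(1-1/L)\le CpL^4/m.\tag{9}$$
*Consequently, for every $1\le m\le p$, all but at most $CpL^4/m$ elements $a\in\mathbb F_p$ are uniquely determined by $\chi(a+1),\dots,\chi(a+m)$.*

*Proof.* Take $\eta=1-1/L$ and $s=2\lceil L\rceil$. Then $p^{1/s}\le2$ and $\rho^s\ge\eta^{2s}\ge c$, so Theorem 1 applies and gives (9). If $a\neq b$ give the same string, then the columns $a+m+1$ and $b+m+1$ are equal. This proves the second assertion for $m\ge L^2$, and it is trivial for smaller $m$. ∎

**Corollary 2.** *For each $0<\varepsilon\le1$ there is $\beta>0$ such that, for $p\ge p_0(\varepsilon)$ and $p^\varepsilon\le m\le p$,*
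$$N(p^{-\beta})\le p^{1+\varepsilon}/m .$$
*In particular, deleting at most $p^{1+\varepsilon}/m$ columns of $\Phi$ leaves a matrix with coherence at most $p^{-\beta}$.*

*Proof.* Fix an even $s\ge4/\varepsilon$, and take $\beta=\varepsilon/(8s+4)$ and $\eta=p^{-\beta}$. Since $\rho\ge\eta/2$, the hypotheses of Theorem 1 hold for large $p$. The resulting bound is $O_s(p^{1+\varepsilon/2}L/m)$. ∎

**Remark 2.** For $j\geq 0$ we have $|G_{a+j,b+j}-G_{ab}|\le2j/m$. Thus one pair with $|G_{ab}|\ge\eta$ forces $N(\eta/2)\ge\eta m/4$. Corollary 2 therefore recovers a power saving for the coherence whenever $\alpha>1/2$, which is the range of [1]. For the same reason, replacing $p^{1+\varepsilon}$ by $p^{1-c}$ would give cancellation in every sum $\sum_{i\le m}\chi((a+i)(b+i))$, $a\ne b$, for some $\alpha<1/2$.

## V. Recovery of sparse signals

Basis pursuit (BP) minimizes $\|z\|_1$ subject to $\Phi z=\Phi x$. Fix any $\sigma\in\{\pm1\}^{\mathbb F_p}$. We say that $x\in\mathbb R^p$ *has signs $\sigma$ on $S$* if $\sigma_ax_a\ge0$ for all $a\in S$. In the next two theorems, $S$ is a uniformly random $k$-element subset of $\mathbb F_p$.

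**Theorem 2.** *Let $1\le k\le m\le p$. With probability at least $1-CkL^4/m$, the following holds. For every $x$ with signs $\sigma$ on $S$, and every $z$ with $\|z\|_1\le\|x\|_1$,*
$$\|z-x\|_2\le CL\Big(\|x_{S^c}\|_1+\sqrt{k+L}\,\|\Phi(z-x)\|_2\Big).\tag{10}$$
*In particular, every $x$ supported on $S$ with signs $\sigma$ is the unique solution of BP.*

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\varepsilon\le1$, $p\ge p_0(\varepsilon)$, $p^\varepsilon\le m\le p$, and $1\le k\le c_0m/L$. With probability at least $1-C/p$, every $x$ supported on $S$ with signs $\sigma$, and every solution $\hat x$ of BP, satisfy*
$$\|\hat x-x\|_2\le p^\varepsilon\|x\|_\infty .$$

**Remark 3.** Taking $\sigma\equiv1$ covers nonnegative signals. Averaging over $\sigma$ covers independent Gaussian amplitudes, as used in the experiments of [1]. If the nonzero entries have comparable sizes, the relative error in Theorem 3 is $O(p^\varepsilon/\sqrt k)$.

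We use the least-squares dual certificate of Fuchs [15], as in [10, 24]. The new difficulty is that a column in the support may have inner product close to $1$ with a column outside it. We also need the following result, stated in the special case that we use. For a square matrix $H$, we write $H_T$ for its principal submatrix on $T$.

**Theorem 4** (Tropp [24, Theorem 1.1]). *Let $H$ be a real symmetric $p\times p$ matrix with zero diagonal. Let $T$ contain each index independently with probability $\delta$, and put $q=2\log p$. Then*
$$\big(\mathbb E\|H_T\|^q\big)^{1/q}\le C\Big(q\max_{a,b}|H_{ab}|+\sqrt{\delta q}\,\max_b\|He_b\|_2+\delta\|H\|\Big).$$

### i. Certificates

We write $\Phi_T$ for the matrix of columns indexed by $T$.

**Definition 2.** A *certificate of size $n\ge1$ and margin $\gamma\in(0,1]$* for a set $S$ consists of a set $T\supseteq S$ and a vector $v\in\mathbb R^m$ such that:

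- $\|\Phi_T^*\Phi_T-I\|\le1/2$ and $\|v\|_2^2\le2n$;
- $\langle v,\Phi_a\rangle=\sigma_a$ for $a\in S$;
- $|\langle v,\Phi_a\rangle|\le1$ for $a\in T$, and $|\langle v,\Phi_b\rangle|\le1-\gamma$ for $b\notin T$.

A certificate for $S$ is also a certificate for each subset of $S$. The next implication is standard.

**Proposition 3.** *Suppose that $S$ has such a certificate, that $x$ has signs $\sigma$ on $S$, and that $\|z\|_1\le\|x\|_1$. Then*
$$\|z-x\|_2\le\frac5\gamma\Big(\|x_{S^c}\|_1+\sqrt n\,\|\Phi(z-x)\|_2\Big).$$

*Proof.* Put $h=z-x$ and $f=\Phi^*v$. Then
$$\|x\|_1\ge\langle f_T,z_T\rangle+\|z_{T^c}\|_1\ge\|x_S\|_1-\|x_{S^c}\|_1+\langle f_T,h_T\rangle+\|h_{T^c}\|_1 .$$
Moreover,
$$\langle f_T,h_T\rangle=\langle v,\Phi h\rangle-\langle f_{T^c},h_{T^c}\rangle\ge-\sqrt{2n}\,\|\Phi h\|_2-(1-\gamma)\|h_{T^c}\|_1.$$
Hence $\gamma\|h_{T^c}\|_1\le2\|x_{S^c}\|_1+\sqrt{2n}\,\|\Phi h\|_2$. Since the columns are unit vectors, we also have
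$$\|h_T\|_2\le\sqrt2\,\|\Phi_Th_T\|_2\le\sqrt2\big(\|\Phi h\|_2+\|h_{T^c}\|_1\big).$$
Insert these bounds into $\|h\|_2\le\|h_T\|_2+\|h_{T^c}\|_1$. ∎

### ii. Counting exceptional columns

Fix the thresholds
$$\tau=\frac1{120},\qquad\eta_1=L^{-9/8},\qquad\eta_2=\frac{L^{-3/2}}{30},$$
so that $\eta_2<\eta_1<\tau$. Define
$$K(\eta)=\max_{\|w\|_2=1}\#\{a:|\langle\Phi_a,w\rangle|\ge\eta\},\qquad \Lambda=\max_b\#\{a\ne b:|G_{ab}|\ge\eta_1\}.$$
Note that $\Lambda\le K(\eta_1)\le K(\eta_2)$ and $N(\eta_1)\le p\Lambda$.

**Proposition 4.** *If $L^4\le m\le p$, then*
$$\Lambda\le\frac{p^{29/30}}m,\qquad N(\eta_1)\le\frac{p^2}{m^2},\qquad N(\tau)K(\eta_2)\le\frac{p^2}{m^2}.$$

*Proof.* We consider three ranges of $m$.

*Range 1: $m>p^{3/5}$.* By (1), the coherence is less than $\eta_1$. All three left sides vanish.

*Range 2: $p^{1/100}\le m\le p^{3/5}$.* Corollary 2 gives $N(\eta)\le p^{1.01}/m$ for all $\eta\ge\eta_2^2/2$. Suppose that $n$ columns have inner product at least $\eta_2$, in absolute value, with a unit vector. Adding these columns with suitable signs and taking the squared norm gives
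$$\eta_2^2n^2\le n+N(\eta_2^2/2)+\eta_2^2n^2/2 .$$
Therefore
$$K(\eta_2)\le4\eta_2^{-2}+2\eta_2^{-1}N(\eta_2^2/2)^{1/2}\le p^{0.51}m^{-1/2}.$$
It follows that $m\Lambda\le p^{0.81}$, that $m^2N(\eta_1)\le p^{1.61}$, and that $m^2N(\tau)K(\eta_2)\le p^{1.82}$.

*Range 3: $L^4\le m<p^{1/100}$.* Put $r=\lfloor L/(3\log m)\rfloor$. Then
$$33\le r\le \frac L{12\log L},\qquad p^{0.32}\le m^r\le p^{1/3}.$$
The first term on the right of (4) is the larger one, so
$$K(\eta)\le2p\Big(\frac r{m\eta^2}\Big)^r.\tag{11}$$
Since $r/\eta_1^2\le L^{13/4}\le m^{13/16}$, this gives $K(\eta_1)\le2pm^{-3r/16}\le2p^{0.94}$. The first two assertions follow.

For the third, apply (5) with $5r$ in place of $r$. We have $5r\le m^{1/4}$, and so $(5r/m)^{5r}\le m^{-15r/4}\le1/p$. Hence $N(\tau)\le401r^2\tau^{-10r}p$. Combining this with (11), we obtain an absolute constant $C_1$ such that
$$\frac{m^2}{p^2}N(\tau)K(\eta_2)\le m^2\Big(\frac{L^4}m\Big)^r\Big(\frac{C_1r}L\Big)^r\le L^8\Big(\frac{C_1r}L\Big)^r .$$
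The function $t\mapsto(C_1t/L)^t$ decreases for $0<t\le L/(eC_1)$, and this interval contains $[33,r]$ for large $p$. The last expression is therefore at most $L^8(33C_1/L)^{33}\le1$. ∎

### iii. Random sets of columns

Let $T$ contain each element of $\mathbb F_p$ independently with probability $\delta=2k/p$. Let $H$ be obtained from $G$ by replacing with zero every entry of absolute value at least $\eta_1$. In particular, $H$ has zero diagonal.

Whenever $|G_{ab}|<1$, put
$$w_{ab}=\frac{\Phi_b-G_{ab}\Phi_a}{\sqrt{1-G_{ab}^2}} .$$
This is a unit vector orthogonal to $\Phi_a$. For a unit vector $w$, put
$$Z(w,\eta)=\sum_{a\in T:\ |\langle\Phi_a,w\rangle|<\eta}\langle\Phi_a,w\rangle^2 .$$
Finally, let $\kappa_j=(16k/m+3L\eta_j^2)^{1/2}$ for $j=1,2$.

**Proposition 5.** *Let $L^4\le m\le p$ and $1\le k\le c_0m/L$, where $c_0$ is a sufficiently small absolute constant. Then $\kappa_1\le1/(24\sqrt L)$. Moreover, the following hold together with probability at least $1-5/p$.*

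- **(A1)** $|T|\le4k+L$.
- **(A2)** $\|H_T\|\le1/2$.
- **(A3)** $Z(\Phi_b,\eta_1)\le\kappa_1^2$ *for every $b$.*
- **(A4)** $Z(w_{ab},\eta_2)\le\kappa_2^2$ *whenever $|G_{ab}|<1$.*
- **(A5)** *For every $b$, fewer than $60$ elements $a\in T\setminus\{b\}$ satisfy $|G_{ab}|\ge\eta_1$.*

*Proof.* The first assertion follows from $L\kappa_1^2\le16c_0+3L^{-1/4}$.

If $X=\sum_{a\in T}t_a$ with fixed weights $0\le t_a\le t$, then $\mathbb Ee^{X/t}\le\exp((e-1)\mathbb EX/t)$. Hence
$$\mathbb P(X>2\,\mathbb EX+ut)\le e^{-u}.\tag{12}$$
Taking $u=L$ shows that (A1) fails with probability at most $1/p$. By (2), we have $\mathbb EZ(w,\eta)\le8k/m$. Taking $u=3L$ and a union bound over at most $p^2$ vectors gives the same failure bound for each of (A3) and (A4).

Each row of the symmetric matrix $G-I-H$ has at most $\Lambda$ nonzero entries, all bounded by $1$. Thus (2) and Proposition 4 give
$$\|H\|\le4p/m+\Lambda\le5p/m,\qquad \|He_b\|_2^2\le4p/m.$$
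The right side of Theorem 4 is then at most
$$C\big(2L^{-1/8}+4\sqrt{kL/m}+10k/m\big)\le\frac1{2e}.$$
By Markov's inequality, (A2) fails with probability at most $e^{-2L}$.

Finally, (A5) fails with probability at most $p(\delta\Lambda)^{60}\le p\,(p^{-1/30})^{60}=1/p$. ∎

To handle prescribed signs, we use the thinning argument of Candès, Li, Ma and Wright [9]. Let $(\omega_a)$ be independent uniform signs, independent of $T$, and put
$$S'=\{a\in T:\omega_a=\sigma_a\}.$$
Then $S'$ contains each element independently with probability $k/p$. A binomial variable with integer mean $k$ has median $k$, so $\mathbb P(|S'|\ge k)\ge1/2$. Conditioning on $|S'|$ shows that every family $\mathcal F$ closed under taking supersets satisfies
$$\mathbb P(S\in\mathcal F)\le2\,\mathbb P(S'\in\mathcal F).\tag{13}$$

### iv. Proofs of the recovery theorems

*Proof of Theorem 2.* We may assume that $kL^4\le m$, since otherwise the assertion is empty. Then Propositions 4 and 5 apply, and
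$$\kappa_2^2\le\frac{16}{L^4}+\frac1{300L^2}\le\frac1{128L^2}.$$
In addition to (A1)–(A5), we require three properties of $T$.

- **(B1)** If $a\in T$ and $b\ne a$, then $|G_{ab}|<1-1/L$.
- **(B2)** If $a,b\in T$ are distinct, then $|G_{ab}|<\eta_1$.
- **(B3)** If $a,a'\in T$ and $b\in\mathbb F_p$ satisfies $\tau\le|G_{ab}|<1$, then $|\langle\Phi_{a'},w_{ab}\rangle|<\eta_2$.

By (9), property (B1) fails with probability at most $\delta N(1-1/L)\le CkL^4/m$. By Proposition 4, property (B2) fails with probability at most $\delta^2N(\eta_1)\le4k^2/m^2$. A violation of (B3) must have $a'\ne a$, because $w_{ab}\perp\Phi_a$. So (B3) fails with probability at most $\delta^2N(\tau)K(\eta_2)\le4k^2/m^2$.

Fix a set $T$ with all eight properties. By (B2), $\Phi_T^*\Phi_T=I+H_T$. By (A2), its inverse $Q$ has norm at most $2$. Define
$$v=\Phi_TQ\,\omega_T .$$
Then $\langle v,\Phi_a\rangle=\omega_a$ for $a\in T$, and $\|v\|_2^2\le2|T|$.

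For each $b\notin T$, we will choose a vector $y_b\in\mathbb R^T$ that does not depend on the signs $\omega$. By Hoeffding's inequality, with probability at least $1-2/p$ over these signs,
$$|\langle\omega_T,y_b\rangle|\le2\sqrt L\,\|y_b\|_2\qquad\text{for all }b\notin T.\tag{14}$$

*Case 1: $|G_{ab}|<\tau$ for every $a\in T$.* Write $\Phi_T^*\Phi_b=g'+g''$, where $g'$ consists of the entries of absolute value at least $\eta_1$. By (A5), $\|g'\|_1\le60\tau=1/2$. By (A3), the vector $g''$ and every column of $H_T$ have norm at most $\kappa_1$. Set
$$y_b=Q(g''-H_Tg').$$
Then $\|y_b\|_2\le3\kappa_1$ and $Q\Phi_T^*\Phi_b=g'+y_b$. Thus (14) gives
$$|\langle v,\Phi_b\rangle|\le\tfrac12+6\kappa_1\sqrt L\le\tfrac34 .$$

*Case 2: $|G_{ab}|\ge\tau$ for some $a\in T$.* Choose one such $a$, and put $\theta=G_{ab}$. By (B1), $1-|\theta|>1/L$. Set
$$y_b=Q\Phi_T^*w_{ab}.$$
Properties (B3) and (A4) give $\|y_b\|_2\le2\kappa_2$. By the definition of $w_{ab}$,
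$$\langle v,\Phi_b\rangle=\theta\omega_a+\sqrt{1-\theta^2}\,\langle\omega_T,y_b\rangle .$$
Also, $\sqrt{1-\theta^2}\le\sqrt{2(1-|\theta|)}\le\sqrt{2L}\,(1-|\theta|)$. Hence (14) gives
$$|\langle v,\Phi_b\rangle|\le|\theta|+4\sqrt2\,L\kappa_2\,(1-|\theta|)\le\frac{1+|\theta|}2\le1-\frac1{2L}.$$

We conclude that $(T,v)$ is a certificate for $S'$ of size $4k+L$ and margin $1/(2L)$. Since $m\le p$, the total probability of failure is at most $CkL^4/m$. The sets with no such certificate form a family closed under taking supersets, so (13) transfers the conclusion to $S$. Proposition 3 now gives (10). ∎

*Proof of Theorem 3.* Let $B$ be the set of all $a$ such that $|G_{ab}|\ge\eta_1$ for some $b\ne a$. Corollary 2, applied with $\varepsilon/2$, gives $|B|\le p^{1+\varepsilon/2}/m$. By Proposition 5 and (12), with probability at least $1-6/p$ we have (A1)–(A5) and
$$|T\cap B|\le4p^{\varepsilon/2}+L .$$

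Carry out the preceding construction with $T\setminus B$ in place of $T$. A column in this set has inner product less than $\eta_1$, in absolute value, with every other column. Thus (B2) holds for this set, and only Case 1 occurs, with $g'=0$. With a further failure probability of at most $2/p$, we obtain a certificate for $S'\setminus B$ of size $4k+L$ and margin $1/4$.

By (13), with probability at least $1-16/p$, the set $S\setminus B$ has such a certificate and $|S\cap B|\le4p^{\varepsilon/2}+L$. Proposition 3, applied to $S\setminus B$, yields
$$\|\hat x-x\|_2\le20\|x_{S\cap B}\|_1\le20\big(4p^{\varepsilon/2}+L\big)\|x\|_\infty\le p^\varepsilon\|x\|_\infty$$
for $p\ge p_0(\varepsilon)$. ∎

## VI. One-stage recovery from $\Sigma\Delta$-quantized measurements

The one-stage method of Saab, Wang and Yılmaz [21] was adapted to structured matrices in [2]. Its error depends on how few initial rows of the matrix already allow recovery. The argument in [1] uses about $p^{5/8}$ of the $m=\lceil p^{3/4}\rceil$ rows. For a quantizer of order $r$, this gives an error of order $m^{-(r-1/2)/6}$, uniformly over sparse signals. For typical supports, Theorem 2 allows far fewer rows.

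Let $D$ be the $m\times m$ matrix with $1$ on the diagonal and $-1$ immediately below it. Take a singular value decomposition $D^r=Y\Sigma R^*$, with the singular values in increasing order. By [16, Proposition 3.1], there is $c_r>0$ such that
$$\Sigma_{jj}^{-1}\ge c_r(m/j)^r\qquad(1\le j\le m).\tag{15}$$

As in [1, 2], the measurements are rotated before quantization:
$$y=\sqrt m\,Y\Phi x+e,\qquad\|e\|_2\le\epsilon_0\sqrt m .$$
We assume that a stable $r$th order $\Sigma\Delta$ quantizer with step $\Delta$ produces $q$. This means that $y-q=D^ru$ with $\|u\|_\infty\le C_r\Delta$. Let $(\hat x,\hat e)$ minimize $\|z\|_1$ over all pairs $(z,f)$ satisfying
$$\|D^{-r}(\sqrt m\,Y\Phi z+f-q)\|_2\le C_r\Delta\sqrt m,\qquad\|f\|_2\le\epsilon_0\sqrt m .$$

**Corollary 3.** *Let $1\le k\le\ell\le m\le p$, and let $\sigma$ and $S$ be as in Theorem 2. With probability at least $1-CkL^4/\ell$, every $x$ with signs $\sigma$ on $S$, measured and quantized as above, satisfies*
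$$\|\hat x-x\|_2\le C_r'L\left[\|x_{S^c}\|_1+\sqrt{k+L}\left(\Big(\frac m\ell\Big)^{-r+1/2}\Delta+\sqrt{\frac m\ell}\,\epsilon_0\right)\right],$$
*where $C_r'$ depends only on $r$ and $C_r$.*

*Proof.* The pair $(x,e)$ is feasible, so $\|\hat x\|_1\le\|x\|_1$. Put $h=\hat x-x$. Subtracting the two constraints and using $D^{-r}=R\Sigma^{-1}Y^*$ gives
$$\big\|\Sigma^{-1}\big(\sqrt m\,\Phi h+Y^*(\hat e-e)\big)\big\|_2\le2C_r\Delta\sqrt m .$$
The first $\ell$ coordinates of $\sqrt m\,\Phi h$ form the vector $\sqrt\ell\,\Phi^{(\ell)}h$. Restricting to these coordinates and applying (15), we get
$$\sqrt\ell\,\|\Phi^{(\ell)}h\|_2\le2C_rc_r^{-1}\Delta\sqrt m\,(\ell/m)^r+2\epsilon_0\sqrt m .$$
Now apply Theorem 2 to $\Phi^{(\ell)}$. ∎

For example, fix $k$ and any $0<\alpha\le1$, and take $m=\lceil p^\alpha\rceil$ and $\ell=\lceil kL^5\rceil$. On all but a fraction $O(1/\log p)$ of the supports, noiseless $k$-sparse signals with the prescribed signs are reconstructed with error at most $\Delta\,m^{-r+1/2+o(1)}$.
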